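# Resetting Need Not Prevent Q-Superlinear Convergence When Line Searches Are Exact

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be a uniformly convex $C^4$ function of $n\ge2$ variables. Suppose that the DFP, BFGS, Fletcher–Reeves or Polak–Ribière method is applied to $f$ with exact line searches, and is reset after every $n$ steps. The classical theory gives a rate of convergence for complete cycles. We prove that, for an open and dense set of second and third derivatives at the minimizer, each method converges Q-superlinearly *step by step* from an open set of starting points which has positive lower density at the minimizer. The cubic term of $f$ drives the steps of a cycle toward the eigenvectors of the preconditioned Hessian.

For DFP and BFGS, under the same hypotheses, we obtain exact asymptotic rates and show that the density tends to one as the reset Hessian approximation is scaled up. When $n\ge3$ there can also be an open set of starting points without Q-superlinear convergence. When $n=2$ it holds from every starting point. If the eigenvalues are distinct and the period is less than $n$, it holds only on a set of density zero.

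## 1. Introduction.

Let $F$ be the gradient of a uniformly convex function $f:R^n\to R$ with minimizer $x^*$. We consider iterations

$$x_{k+1}=x_k+\lambda_kd_k,\qquad k=0,1,\ldots, \tag{1.1}$$

in which $\lambda_k$ minimizes $f$ along $d_k$, and all stored information is discarded whenever $k$ is a multiple of a period $m$. Put $s_k=x_{k+1}-x_k$ and $y_k=Fx_{k+1}-Fx_k$.

In the reset BFGS method $d_k=-H_kFx_k$. At a reset $H_k=B^{-1}$ for a fixed symmetric positive definite $B$, and between resets

$$H_{k+1}=V_kH_kV_k^T+\frac{s_ks_k^T}{y_k^Ts_k},\qquad V_k=I-\frac{s_ky_k^T}{y_k^Ts_k}. \tag{1.2}$$

Dixon [7] proved that, with exact line searches and the same initial data, the Davidon–Fletcher–Powell (DFP) update produces the same points. Our statements about the BFGS points therefore apply to DFP as well.

In the reset conjugate gradient methods $d_k=-Fx_k$ at a reset, and otherwise

$$d_k=-Fx_k+\frac{\|Fx_k\|^2-\theta\,(Fx_k)^TFx_{k-1}}{\|Fx_{k-1}\|^2}\,d_{k-1}. \tag{1.3}$$

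Here $\theta=0$ gives the Fletcher–Reeves method and $\theta=1$ the Polak–Ribière method.

Convergence is Q-superlinear if the iteration terminates at $x^*$ or if $\|x_{k+1}-x^*\|/\|x_k-x^*\|\to0$. Dennis and Moré [6] showed that a nonterminating sequence $x_{k+1}=x_k-B_k^{-1}Fx_k$ with limit $x^*$ has this property exactly when

$$\|[B_k-F'(x^*)]s_k\|=o(\|s_k\|). \tag{1.4}$$

They deduced that an undamped reset method cannot converge in this way unless $1$ is an eigenvalue of $B^{-1}F'(x^*)$. A line search can correct the scale of $B$, but a second obstruction remains. Applied to $\lambda_k^{-1}B$, condition (1.4) requires the steps taken at the resets to approach eigenvectors of $B^{-1}F'(x^*)$. Since the method has just forgotten all that it knew about $F'(x^*)$, one would expect this to happen only by accident. We ask whether that expectation is correct.

The known rates for reset methods concern whole cycles. McCormick [11] proved $n$-step quadratic convergence of the reset DFP method, and Cohen [3] did so for conjugate gradient methods. Baptist and Stoer [2] treat a large class of methods with quadratic termination. Such estimates allow all but one of the steps in a cycle to reduce the error by only a constant factor.

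Without resets, DFP is Q-superlinear by Powell's theorem [15]; see [10], [17] and [18] for finer questions about its rate. Conjugate gradient methods without resets may be only linearly convergent [5], [16]. The directions of a reset method were studied by Akaike [1] and Forsythe [8], and recently by Colbrook, Stepaniants and Townsend [4], for quadratic $f$ and cycles too short for termination. We know of no earlier theorem giving one-step Q-superlinear convergence of the above reset methods on an open set of problems and starting points.

We shall show that for $m=n$ the required alignment is stable, and is produced by the method itself. The error left by a cycle is due to the nonquadratic part of $f$, and its direction carries information across the reset.

Section 2 contains an expansion of one cycle. In Section 3 we apply it to the DFP and BFGS methods. Section 4 treats the conjugate gradient methods and other periods, and Section 5 discusses the scope of the results.

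## 2. Behavior of a Single Cycle.

The norm is Euclidean. Unless otherwise stated, $n\ge2$, $f\in C^4(R^n)$, and $F'(x)\ge cI$ for some $c>0$ and all $x$. We take $x^*=0$. Every cycle begins with a preconditioned steepest descent step, and no step increases $f$. Hence, for $x_0$ in a bounded set,

$$\|x_k\|\le C\gamma^k\|x_0\|\quad\text{for some }\gamma<1. \tag{2.1}$$

A linear change of variables reduces $B$ to $\mu I$. We retain the parameter $\mu>0$ so that $B$ can be scaled while $f$ is fixed. For every method, an orthogonal change of variables then makes $A=F'(0)$ diagonal. Except in Theorem 4.4(i), we assume that

$$A=\operatorname{diag}(a_1,\ldots,a_n),\qquad a_1>\cdots>a_n>0. \tag{2.2}$$

Let $T=f'''(0)$ and $T_{ijl}=T(e_i,e_j,e_l)$, where the $e_i$ are the coordinate vectors. Every symmetric trilinear form $T$ occurs for some admissible $f$, as one sees by cutting off a cubic term near the origin. Define

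$$\pi_i(a)=\prod_{l\le i}(1-a/a_l),\qquad p_i=\pi_{i-1}(a_i)\ne0,\qquad \Gamma=\frac{p_2T_{112}}{2a_1^2}.$$

The coordinates of $x$ are written $\xi_l$, and those of any other vector $v$ are written $[v]_l$. On the set $\Omega$ where no $\xi_l$ vanishes, put

$$\delta=\min_l|\xi_l|/\|x\|,\qquad t_l=|\xi_{l+1}/\xi_l|\quad(1\le l<n),\qquad t=\max_l t_l,$$

with $t_0=t_n=0$. Constants in $O(\cdot)$ are independent of $x$, and $u\asymp v$ means that $u=O(v)$ and $v=O(u)$.

We first recall the conjugate gradient process [9] for $\frac12z^TAz$, started at $z_1=x\in\Omega$. From now on $d_i$ and $s_i$, with subscripts $i$ or $j$, refer to this process:

$$g_i=Az_i,\qquad d_i=-g_i+\beta_id_{i-1},\qquad s_i=\alpha_id_i,\qquad z_{i+1}=z_i+s_i .$$

Here $\beta_1=0$, $\beta_i=\|g_i\|^2/\|g_{i-1}\|^2$, and

$$\rho_i=s_i^TAs_i=\alpha_i\|g_i\|^2,\qquad 1/a_1\le\alpha_i\le1/a_n,\qquad z_{n+1}=0 .$$

The $g_i$ are orthogonal and the $s_i$ are conjugate. The first $i$ vectors of either family span $K_i=\operatorname{span}\{Ax,\ldots,A^ix\}$. Moreover $z_{i+1}=r_i(A)x$, where the polynomial $r_i$ has degree $i$, value $1$ at zero, zeros in $[a_n,a_1]$, and leading coefficient $(-1)^i\alpha_1\cdots\alpha_i$.

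On the quadratic, all of our methods generate these points. The BFGS method does so with step lengths $\mu\alpha_i$ [12]. The third derivative will enter through the numbers

$$\nu_{ij}=\frac{T(z_i+z_{i+1}-z_j-z_{j+1},\,s_i,\,s_j)}{2\rho_j},\qquad 1\le j<i\le n .$$

**Lemma 2.1** For $x\in\Omega$ with $t\le1$, the following estimates hold.

(a) The norms of $z_i,g_i,s_i,d_i$ are $\asymp\xi_i$, and their $l$-th components are $O(\xi_l)$. If $l<i$ then $[z_i]_l=O(\xi_i^2/\xi_l)$.

(b) $r_i=\pi_i+O(t_i)$ and $\alpha_i=1/a_i+O(t_{i-1}+t_i)$. Both $\beta_i$ and $\rho_i/\rho_{i-1}$ are $O(t_{i-1}^2)$.

(c) $z_i=\xi_i(p_ie_i+O(t))$, $\ s_i=-\xi_i(p_ie_i+O(t))$, and $[d_i]_l=-\xi_l(a_l\pi_{i-1}(a_l)+O(t))$.

(d) $\nu_{ij}=-\xi_i\big(p_iT_{jji}/(2a_j)+O(t)\big)$.

*Proof:* The location of their zeros shows that the $r_i$ have bounded coefficients. Since $g_{i+1}$ is orthogonal to $K_i$,

$$\sum_{j=1}^na_j^2\xi_j^2\,r_i(a_j)L(a_j)=0\qquad\text{if }\deg L<i. \tag{2.3}$$

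For $l\le i<n$, let $L$ equal one at $a_l$ and vanish at the rest of $a_1,\ldots,a_i$. Then (2.3) gives $r_i(a_l)=O(\xi_{i+1}^2/\xi_l^2)$. Interpolation at $0,a_1,\ldots,a_i$ yields $r_i=\pi_i+O(t_i)$, while $r_0=\pi_0$ and $r_n=\pi_n$. Comparison of leading coefficients gives the estimate for $\alpha_i$.

Since $r_{i-1}(0)=1$ and $\deg r_{i-1}<i$, there is a $c>0$ such that, on all of $\Omega$,

$$\max_{l\le i}|r_{i-1}(a_l)|\ge c. \tag{2.4}$$

Thus $\|z_i\|\asymp\xi_i$ and $\rho_i\asymp\xi_i^2$, and the rest of (a) and (b) follows. Statement (c) follows from these and the identity $\pi_i(a)-\pi_{i-1}(a)=-a\pi_{i-1}(a)/a_i$. Substitution of (c) in the definition of $\nu_{ij}$ proves (d). ∎

The sequences that interest us approach the boundary of $\Omega$. We therefore need an expansion of the cycle whose dependence on $\delta$ is controlled.

**Lemma 2.2** Let $m=n$. For the BFGS method and for each method (1.3), there are constants $C,N$ and a continuous map $G:\Omega\to R^n$, positively homogeneous of degree two, with the following property. If $x_0=x\in\Omega$ and $\|x\|\le\delta^N/C$, then

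$$\|x_{i-1}-z_i\|\le C\delta^{-N}\|x\|^2\quad(1\le i\le n),\qquad \|x_n-G(x)\|\le C\delta^{-N}\|x\|^3 .$$

Moreover, the first $n$ step lengths differ from those for the quadratic by at most $C\delta^{-N}\|x\|$.

*Proof:* Let $\|x\|=1$. Apart from a factor $\epsilon$, the run from $\epsilon x$ is the run from $x$ for the gradient

$$F_\epsilon z=\epsilon^{-1}F(\epsilon z)=Az+\tfrac12\epsilon\,T(z,z,\cdot)+O(\epsilon^2), \tag{2.5}$$

where the remainder is uniform for bounded $z$.

Call $\phi(\epsilon,x)$ *regular* if, for some $C$ and $N$, it is defined for $0<\epsilon\le\delta^N/C$ and has the form $\phi^0(x)+\epsilon\,\partial\phi(x)+\epsilon^2\phi^2(\epsilon,x)$. The three coefficients must be bounded by $C\delta^{-N}$, and the first two must be continuous on $\Omega$. Sums and products of regular quantities are regular. So is $1/\phi$ when $|\phi^0|\ge\delta^N/C$, and so is $F_\epsilon z$ when $z$ is regular and $z^0$ is bounded.

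Next let $z$ and $d$ be regular, with $z^0$ bounded and $\|d^0\|\ge\delta^N/C$. The exact step length is the zero of $\psi(\lambda)=d^TF_\epsilon(z+\lambda d)$. Let $\lambda^0$ be the exact step for the quadratic from $z^0$ along $d^0$, so that $z^0+\lambda^0d^0$ is bounded. The coefficient of $\epsilon$ in $\psi(\lambda^0+\epsilon\lambda^1)$ is affine in $\lambda^1$, with slope $(d^0)^TAd^0$. Choose $\lambda^1$ to make it vanish. Then $\psi(\lambda^0+\epsilon\lambda^1)=O(\delta^{-N}\epsilon^2)$ for a larger $N$. Since $\psi'\ge c\|d\|^2$, the exact step length is regular.

A cycle consists of finitely many of these operations. The leading terms of its denominators are $\rho_i$ and $\|g_i\|^2$ with $i\le n$, and (2.4) gives $\|d_i\|\ge\|g_i\|\ge c\delta$. Hence all quantities in the cycle are regular. The final point has leading term $z_{n+1}=0$. Let $G(x)$ be its coefficient of $\epsilon$, and extend $G$ by homogeneity. ∎

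To compute $G$, we mark with a hat the quantities in the run from $\hat z_1=x$ for $F_\epsilon$, and continue to write $\partial$ for the coefficient of $\epsilon$. For $j<i$ the products $\hat g_i^T\hat s_j$ and $\hat s_i^T\hat y_j$ vanish at $\epsilon=0$. Put

$$\kappa_{ij}=\partial(\hat g_i^T\hat s_j)/\rho_j,\qquad \eta_{ij}=\partial(\hat s_i^T\hat y_j)/\rho_j .$$

By (2.5), $\hat y_i=A\hat s_i+\frac12\epsilon T(z_i+z_{i+1},s_i,\cdot)+O(\epsilon^2)$, and therefore $\partial(\hat y_i^T\hat s_j-\hat s_i^T\hat y_j)=\rho_j\nu_{ij}$. Since the line searches are exact,

$$\kappa_{j+1,j}=0,\qquad \kappa_{i+1,j}=\kappa_{ij}+\eta_{ij}+\nu_{ij}\quad(j<i\le n). \tag{2.6}$$

Also $\partial\hat g_{n+1}=AG(x)$, so that

$$G(x)=\sum_{j=1}^{n-1}\kappa_{n+1,j}\,s_j. \tag{2.7}$$

Tracking the loss of orthogonality by a recurrence is familiar from Paige's analysis [13] of rounding errors in the Lanczos process. Here the perturbation is the cubic term of $f$.

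We say that a nonempty open cone $\mathcal C\subset\{x\in\Omega:t<1\}$ is a *trap* if there are $c,\sigma>0$ such that, for every $x\in\mathcal C$,

(i) $c\,\xi_n^2\le|[G(x)]_l|\le\|x\|^2/c$ for all $l$;

(ii) $\mathcal C$ contains every vector whose components differ from those of $G(x)$ by a relative error of at most $\sigma$.

**Lemma 2.3** Let $m=n$, let $\mathcal C$ be a trap, and put $\chi(x)=\|x\|\delta^{-N-2}$. For sufficiently small $\chi_0>0$, a cycle maps the open set $U=\{x\in\mathcal C:\chi(x)<\chi_0\}$ into itself. If $x_0=x\in U$, then

$$[x_n]_l=[G(x)]_l(1+O(\chi)),\qquad \|x_{i-1}-z_i\|=O(\chi)\|z_i\|,\qquad \|x_n\|=O(\chi)\|x_{n-1}\| \tag{2.8}$$

for $1\le i,l\le n$, and $\chi(x_{nq})=O(2^{-2^q})$. The sequence does not terminate, and it converges Q-superlinearly if and only if $t(x_{nq})\to0$.

*Proof:* We have $|[G(x)]_l|\ge c\delta^2\|x\|^2$ by (i), and $\|z_i\|\ge c\delta\|x\|$ by (2.4). Thus Lemma 2.2 gives (2.8). For small $\chi_0$ it follows that $x_n\in\mathcal C$, $\|x_n\|=O(\|x\|^2)$ and $\delta(x_n)\ge c'\delta(x)^2$. Hence $\chi(x_n)\le C\chi(x)^2$, and we require $C\chi_0\le1/2$.

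By (2.8) and Lemma 2.1(a), $\|x_i\|/\|x_{i-1}\|\asymp t_i(x)$ for $i<n$. Applying this and the last estimate of (2.8) to every cycle completes the proof. ∎

Let $S$ denote the set of starting points from which convergence is Q-superlinear. The *lower density* of a set is the lower limit, as $r\to0$, of the fraction of the ball $\|x\|<r$ that it occupies. Suppose that, for each $x$ in an open cone, a measurable set contains $\epsilon x$ for all small $\epsilon>0$. By Fatou's lemma its lower density is then at least that of the cone. In particular, the set $U$ above has positive lower density.

## 3. Superlinear Convergence of the Reset DFP and BFGS Methods.

It remains to find the $\eta_{ij}$ in (2.6).

**Lemma 3.1** For the BFGS method $\eta_{j+1,j}=0$, and

$$\eta_{ij}=-\mu\alpha_i\kappa_{ij}+\frac{\rho_i}{\rho_{i-1}}\,\eta_{i-1,j},\qquad j+2\le i\le n. \tag{3.1}$$

If $t\le1$ then, with an $O$-constant independent of $\mu$,

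$$[G(x)]_l=\xi_2\xi_l\Big(\Gamma a_l\prod_{i=3}^n(1-\mu/a_i)+O\big((1+\mu)^{n-2}t\big)\Big). \tag{3.2}$$

*Proof:* We have $\hat V_i^T\hat g_{i+1}=\hat g_{i+1}$ and $\hat V_i\hat H_i\hat g_i=0$. Therefore

$$\hat V_i\hat H_i\hat y_i=\hat H_{i+1}\hat g_{i+1}=-\hat s_{i+1}/\hat\lambda_{i+1}.$$

Fix $j$, and put $w_i=\hat H_i\hat y_j-\hat s_j$ and $\hat\rho_i=\hat y_i^T\hat s_i$. Then $w_{j+1}=0$, and for $j<i<n$ formula (1.2) gives

$$w_{i+1}=w_i+\frac{\hat s_i^T\hat y_j}{\hat\lambda_{i+1}\hat\rho_i}\,\hat s_{i+1}+\frac{\hat s_i^T\hat y_j-\hat y_i^T(\hat s_j+w_i)}{\hat\rho_i}\,\hat s_i .$$

By induction, $w_i$ and both scalar coefficients vanish at $\epsilon=0$, and

$$\partial w_i-\frac{\rho_j\eta_{i-1,j}}{\mu\alpha_i\rho_{i-1}}\,s_i\in K_{i-1},\qquad i\ge j+2 .$$

Now $\hat s_i^T\hat y_j=-\hat\lambda_i\hat g_i^T(\hat s_j+w_i)$. This is zero for $i=j+1$. For larger $i$ we apply $\partial$ and use $g_i\perp K_{i-1}$ and $g_i^Ts_i=-\rho_i$ to obtain (3.1).

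Let $t\le1$. From (2.6), (3.1) and Lemma 2.1 we find by induction on $i$ that $\kappa_{i+1,j}$ and $\eta_{ij}$ are $O((1+\mu)^{i-j-1}\xi_{j+1})$. Since $[s_j]_l=O(\xi_l)$, the terms of (2.7) with $j\ge2$ belong to the remainder in (3.2). For $j=1$ we have $\kappa_{31}=\nu_{21}=-\xi_2(a_1\Gamma+O(t))$ and

$$\kappa_{i+1,1}=(1-\mu/a_i)\kappa_{i1}+O\big((1+\mu)^{i-2}t\,\xi_2\big),\qquad i\ge3 .$$

Finally $[s_1]_l=-\xi_l(a_l/a_1+O(t))$, and (3.2) follows. ∎

Thus, when $t$ is small, a cycle acts like one step of the power method for $A$. What matters is that (3.2) has a small *relative* error in every component, including the smallest ones.

**Theorem 3.2** Assume (2.2), and let $m=n$, $T_{112}\neq0$, and $\mu\ne a_i$ for $3\le i\le n$. Then there is an open set $U$ of positive lower density from which the reset DFP and BFGS methods converge Q-superlinearly without terminating. For each $x_0\in U$ there are positive constants $C_i$ such that, as $q\to\infty$,

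$$\frac{\|x_{nq+i}\|}{\|x_{nq+i-1}\|}\sim C_i\Big(\frac{a_{i+1}}{a_i}\Big)^q\quad(1\le i<n),\qquad \frac{\|x_{nq+n}\|}{\|x_{nq+n-1}\|}=O(2^{-2^q}). \tag{3.3}$$

For $1\le i\le n$, the line spanned by the $i$-th step of the cycle tends to the line spanned by $e_i$, and the corresponding BFGS step length tends to $\mu/a_i$.

*Proof:* By (3.2), for small $t$ we have $[G(x)]_l\asymp\xi_2\xi_l$ and

$$t_l(G(x))=\frac{a_{l+1}}{a_l}\,t_l(x)\,(1+O(t)).$$

Hence there are $\tau>0$ and $\gamma<1$ such that $t(G(x))\le\gamma t(x)$ on $\mathcal C=\{x\in\Omega:t<\tau\}$, and $\mathcal C$ is a trap. Take $U$ from Lemma 2.3.

By (2.8), $t(x_{nq})$ tends to zero geometrically, which proves Q-superlinear convergence. Furthermore,

$$t_l(x_{nq+n})=\frac{a_{l+1}}{a_l}\,t_l(x_{nq})\big(1+O(t(x_{nq})+\chi(x_{nq}))\big).$$

The errors are summable, so $t_l(x_{nq})(a_l/a_{l+1})^q$ has a positive limit. The remaining assertions follow from Lemma 2.1(b),(c) and Lemmas 2.2 and 2.3. ∎

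For fixed $\mu$, the hypotheses hold on an open and dense set of pairs $(F'(0),T)$. No eigenvalue of $B^{-1}F'(x^*)$ need be near one.

The cone used in the proof may be narrow. The next result shows that it can nevertheless attract nearly all directions.

**Theorem 3.3** Assume (2.2), and let $m=n$ and $T_{112}\ne0$. For the reset DFP and BFGS methods, the lower density of $S$ tends to one as $\mu\to\infty$.

*Proof:* For $\mu\ge2a_1$, the product in (3.2) has modulus at least $c(1+\mu)^{n-2}$. Thus one cone $\mathcal C$ serves in Theorem 3.2 for all such $\mu$, although $U$ depends on $\mu$.

Let $\mathcal D_\mu$ be the open cone of those $x$ for which, for some $q$, the iterates $x,G(x),\ldots,G^q(x)$ lie in $\Omega$ and the last one lies in $\mathcal C$. For such $x$, Lemma 2.2 shows that the run from $\epsilon x$ satisfies $\epsilon^{-2^q}x_{nq}\to G^q(x)$ as $\epsilon\to0$. Hence $x_{nq}\in U$ and $\epsilon x\in S$ for small $\epsilon$. By dominated convergence, it suffices to prove that almost every $x$ belongs to $\mathcal D_\mu$ for all large $\mu$.

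By (2.6) and (3.1), $\kappa_{n+1,j}$ is a polynomial in $\mu$ of degree at most $n-j-1$, with coefficients continuous on $\Omega$. For $j=1$ the coefficient of $\mu^{n-2}$ is $\nu_{21}\prod_{i\ge3}(-\alpha_i)$. Since $s_1=-\alpha_1Ax$,

$$\mu^{2-n}G(x)\longrightarrow-\alpha_1\nu_{21}\prod_{i=3}^n(-\alpha_i)\;Ax \tag{3.4}$$

uniformly on compact subsets of $\Omega$.

The function $\nu_{21}$ is rational and homogeneous in $x$, and by Lemma 2.1(d) it is not identically zero. For almost every $x\in\Omega$ it therefore vanishes at none of $x,Ax,A^2x,\ldots$. Fix such an $x$, and choose $q$ with $A^qx\in\mathcal C$. By (3.4), each of the first $q$ iterates of $x$ under $\mu^{2-n}G$ tends to a nonzero multiple of the corresponding iterate under $A$. Thus $x\in\mathcal D_\mu$ for large $\mu$. ∎

One might now expect Q-superlinear convergence from almost every starting point for fixed $\mu$. This is false in every dimension above two.

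**Theorem 3.4** Assume (2.2), and let $m=n\ge3$, $a_1\ge3a_2$, and $\mu\ne a_i$ for $i\ge3$. There is a nonempty open set of forms $T$, all with $T_{112}\ne0$, for which the reset DFP and BFGS methods fail to converge Q-superlinearly from an open set of positive lower density.

*Proof:* We construct a trap on which $t_2$ is near $1/2$. Let $\zeta=\xi_3/\xi_2\in[1/4,3/4]$, and let $\bar t=\max_{l\ne2}t_l$ tend to zero. All limits below are uniform in $\zeta$.

By Lemma 2.1, $\beta_2d_1/\xi_2\to0$, $z_4/\xi_2\to0$, and

$$z_2/\xi_2\to\bar z=\pi_1(a_2)e_2+\zeta\pi_1(a_3)e_3 .$$

Consequently

$$\alpha_2\to\bar\alpha_2=\frac{\bar z^TA^2\bar z}{\bar z^TA^3\bar z},\qquad \frac{s_2}{\xi_2}\to\bar s_2=-\bar\alpha_2A\bar z,\qquad \frac{s_3}{\xi_2}\to\bar s_3=-\bar z-\bar s_2 .$$

Since $\bar z$ is not an eigenvector, $\bar z,\bar s_2,\bar s_3$ are pairwise independent. Also $\alpha_3\to\bar\alpha_3=\bar s_3^TA\bar s_3/\|A\bar s_3\|^2$. These limits are smooth functions of $\zeta$.

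Equations (2.6) and (3.1) give $\kappa_{41}=(1-\mu\alpha_3)\nu_{21}+\nu_{31}$ and $\kappa_{42}=\nu_{32}$. For $i\ge4$ we have $\nu_{ij}/\xi_2\to0$, $\rho_i/\rho_{i-1}\to0$ and $\alpha_i\to1/a_i$. Moreover $[s_1]_l/\xi_l\to-a_l/a_1$ and $[s_2]_l/\xi_l\to-\bar\alpha_2a_l\pi_1(a_l)$. Hence, by (2.7),

$$\frac{[G(x)]_l}{\xi_2\xi_l}\to M_l(\zeta)=-\frac{a_l}{a_1}\big(h_1+(a_1-a_l)h_2\big)\prod_{i=4}^n(1-\mu/a_i), \tag{3.5}$$

where

$$h_1=\frac{T(e_1,e_1,(1-\mu\bar\alpha_3)\bar s_2+\bar s_3)}{2a_1},\qquad h_2=-\frac{\bar\alpha_2\,T(\bar z,\bar s_2,\bar s_3)}{2\bar s_2^TA\bar s_2}.$$

Choose $T_{112}\ne0$ and $T_{113}$ so that $h_1(1/2)\ne0$. The function $h_2$ depends linearly on the restriction of $T$ to $\operatorname{span}\{e_2,e_3\}$, which is still free. At $\zeta=1/2$, the cube of a linear form which vanishes at none of $\bar z,\bar s_2,\bar s_3$ gives $h_2\ne0$. The cube of a nonzero form on this plane which vanishes at $\bar z$ gives $h_2=0$ and $h_2'\ne0$. Thus the value and the derivative of $b=h_2/h_1$ at $1/2$ can be prescribed arbitrarily.

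Take $b(1/2)=1/(a_2+a_3-a_1)$. Then $M_l(1/2)$ is a fixed nonzero multiple of $a_l(a_2+a_3-a_l)$. Since $a_1\ge3a_2$, at $\zeta=1/2$ we have

$$M_2=M_3,\qquad |M_1|>|M_2|=|M_3|>\cdots>|M_n|>0 .$$

The quotient $M_3/M_2$ is a nonconstant linear fractional function of $b$. We may therefore choose $b'(1/2)$ so that the map $\zeta\mapsto\zeta M_3(\zeta)/M_2(\zeta)$ has derivative zero at its fixed point $1/2$.

This map sends a small closed interval $E\subset(1/4,3/4)$ about $1/2$ into its interior. We can arrange that on $E$ no $M_l$ vanishes and $|M_{l+1}/M_l|<1$ for $l\ne2$. These properties of $E$ persist under small changes of $T$. By (3.5), the cone where $\zeta\in\operatorname{int}E$ and $\bar t<\tau$ is then a trap for small $\tau$. Since $t\ge1/4$ on it, the result follows from Lemma 2.3. ∎

## 4. Extensions.

The conclusion of Theorem 3.2 does not depend on storing a matrix. We now consider the methods (1.3) with $n\ge3$; the plane is covered by Theorem 4.4. Define

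$$u_i=\sum_{j<i}\kappa_{ij}s_j,\qquad v_i=\alpha_i^{-1}\sum_{j<i}\eta_{ij}s_j ,$$

so that $u_2=v_1=0$ and $u_{n+1}=G(x)$. These vectors satisfy the conjugate gradient recurrences with forcing terms.

**Lemma 4.1** For the methods (1.3) and $2\le i\le n$, with the convention $\nu_{10}=0$,

$$u_{i+1}=u_i+\alpha_iv_i+\sum_{j<i}\nu_{ij}s_j,\qquad v_i=-Au_i+\beta_iv_{i-1}-\theta\nu_{i-1,i-2}\,d_{i-1}. \tag{4.1}$$

Consequently, for every $l$,

$$\frac{[G(x)]_l[d_n]_l}{\|g_n\|^2}=\sum_{j<i\le n}\nu_{ij}\frac{[s_j]_l[d_i]_l}{\|g_i\|^2}+\theta\sum_{i=3}^n\nu_{i-1,i-2}\frac{[d_{i-1}]_l[z_i]_l}{\|g_i\|^2}. \tag{4.2}$$

*Proof:* The first equation is (2.6). Exact line searches give $\hat d_{i-1}^T\hat y_{i-1}=\|\hat g_{i-1}\|^2$, so (1.3) implies

$$\hat d_i^T\hat y_{i-1}=(1-\theta)\,\hat g_i^T\hat g_{i-1}. \tag{4.3}$$

This vanishes for $i=2$, and hence $v_2=0$ as asserted.

Let $i\ge3$. Since $u_i\in K_{i-2}$, the vector $w=v_i+Au_i-\beta_iv_{i-1}$ lies in $K_{i-1}$. For $j<i$ we have

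$$\partial(\hat d_i^T\hat y_j)=v_i^TAs_j,\qquad \partial(\hat g_i^T\hat g_j)=u_i^TAg_j ,$$

the second because $\hat g_j$ is a combination of $\hat s_j$ and $\hat s_{j-1}$. Multiply $\hat d_i=-\hat g_i+\hat\beta_i\hat d_{i-1}$ by $\hat y_j=\hat g_{j+1}-\hat g_j$ and apply $\partial$. This shows that $w^TAs_j=0$ for $j\le i-2$, so $w$ is a multiple of $d_{i-1}$.

Using (4.3) and $g_i\perp Au_i$, we obtain

$$w^TAs_{i-1}=-\theta\,u_i^TAg_{i-1}=-\theta\beta_{i-1}u_i^TAd_{i-2}=-\theta\kappa_{i,i-2}\|g_{i-1}\|^2 .$$

Therefore $w=-\theta\kappa_{i,i-2}d_{i-1}$. If $\theta=1$, then $\eta_{i-1,i-2}=0$ by (4.3), and $\kappa_{i,i-2}=\nu_{i-1,i-2}$ by (2.6). This proves (4.1).

Now put $W_i=[u_{i+1}]_l[d_i]_l-[v_i]_l[z_{i+1}]_l$. Since $A$ is diagonal, (4.1) yields

$$W_i=\beta_iW_{i-1}+\sum_{j<i}\nu_{ij}[s_j]_l[d_i]_l+\theta\nu_{i-1,i-2}[d_{i-1}]_l[z_i]_l .$$

Divide by $\|g_i\|^2$ and sum. As $W_1=0$ and $W_n=[G(x)]_l[d_n]_l$, the result is (4.2). ∎

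**Theorem 4.2** Assume (2.2), and let $m=n\ge3$. For the Fletcher–Reeves method suppose that

$$\Lambda_l=\sum_{j<l}a_j^{-2}\pi_{j-1}(a_l)T_{jjl}\ne0,\qquad 2\le l\le n .$$

For the Polak–Ribière method suppose that $T_{l,l,l+1}\ne0$ for $1\le l\le n-2$. Then the reset method converges Q-superlinearly, without terminating, from an open set of positive lower density. On this set the line spanned by the $i$-th step of the cycle tends to that spanned by $e_i$, and the corresponding step length tends to $1/a_i$.

*Proof:* In both cases $\Gamma\ne0$. For $\theta=0$, let $\mathcal C$ be the cone in $\Omega$ where $t<\tau$. For $\theta=1$, impose also $t_l<\tau t_{l-1}$ for $3\le l<n$. The constants below are independent of the small number $\tau$.

Take the $l$-th component of (4.1) and divide by $\xi_2\xi_l$. By Lemma 2.1, every forcing term is $O(t)$ except

$$\frac{\nu_{21}[s_1]_l}{\xi_2\xi_l}=\Gamma a_l+O(t),\qquad \frac{\nu_{21}[d_2]_l}{\xi_2\xi_l}=\Gamma a_l(a_1-a_l)+O(t).$$

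Since $\beta_i=O(t)$ and $\alpha_i=1/a_i+O(t)$, it follows that

$$[G(x)]_l=\xi_2\xi_l(\Gamma\varphi(a_l)+O(t)),\qquad \varphi(a)=a\Big(1-\frac{(1-\theta)a+\theta a_1}{a_3}\Big)\prod_{i=4}^n\Big(1-\frac a{a_i}\Big). \tag{4.4}$$

The zeros of $\varphi$ are real and less than $a_{2+\theta}$. Hence $|\varphi(a_1)|>\cdots>|\varphi(a_{2+\theta})|>0$.

For the remaining components the leading term of (4.4) vanishes. We claim that on $\mathcal C$

$$[G(x)]_l\asymp\xi_{l-\theta}\,\xi_l,\qquad l\ge2+\theta. \tag{4.5}$$

For $l=2+\theta$ this is contained in (4.4). For larger $l$ we use (4.2). Equation (2.3), with $i=n-1$ and the Lagrange polynomials used before, shows that $\xi_l[z_n]_l$ is a fixed nonzero multiple of $\xi_n[z_n]_n$. Since $d_n=-z_n/\alpha_n$, Lemma 2.1 gives $[d_n]_l/\|g_n\|^2\asymp1/\xi_l$. We must therefore show that the right side of (4.2) is $\asymp\xi_{l-\theta}$.

In the first sum $[d_i]_l=O(t\xi_i)$ for $i\ne l$, so these terms are $O(t\xi_l)$. By Lemma 2.1(c),(d), the terms with $i=l$ add up to $-\xi_l(\Lambda_l/2+O(t))$. This proves the claim for $\theta=0$.

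Let $\theta=1$ and $l\ge4$. The first sum is $O(\xi_l)=O(t\xi_{l-1})$. So is each term of the second sum with $i>l$, because $[z_i]_l=O(\xi_i^2/\xi_l)$. A term with $3\le i<l$ is $O(\xi_{i-1}\xi_l^2/\xi_i^2)$, and on $\mathcal C$

$$\frac{|\xi_{i-1}|\,\xi_l^2}{\xi_i^2\,|\xi_{l-1}|}\le\frac{t_i\,t_{l-1}}{t_{i-1}}\le t .$$

Finally, the term with $i=l$ equals

$$\xi_{l-1}\Big(\frac{p_{l-1}\pi_{l-2}(a_l)\,T_{l-2,l-2,l-1}}{2a_{l-2}\,a_l\,p_l}+O(t)\Big),$$

and its leading coefficient is nonzero. This completes the proof of (4.5).

From (4.4) and (4.5),

$$t_l(G(x))=\Big(\Big|\frac{\varphi(a_{l+1})}{\varphi(a_l)}\Big|+O(t)\Big)t_l\quad(l\le1+\theta),\qquad t_l(G(x))\asymp t_{l-\theta}\,t_l\quad(2+\theta\le l<n).$$

Thus $t(G(x))\le\gamma t(x)$ with $\gamma<1$. If $\theta=1$, we also have $t_l(G(x))/t_{l-1}(G(x))=O(\tau^2)$ for $3\le l<n$. Hence $\mathcal C$ is a trap for small $\tau$, and (2.8) gives $t(x_{nq})\to0$. Lemmas 2.1–2.3 now yield the theorem. ∎

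We turn to other periods. The next result rests on Forsythe's monotonicity inequality [8], whose short proof we include.

**Theorem 4.3** Assume (2.2), and let $m<n$. For each of the four reset methods, $S$ has density zero.

*Proof:* Write $|x|=(x^TAx)^{1/2}$. Let $\Phi$ and $\Phi_0$ be the cycle maps for $f$ and for the quadratic, and put $R(x)=|\Phi_0x|/|x|$. Then $R>0$ on $\Omega$. Moreover $|\Phi_0x|$ is the minimum of $|r(A)x|$ over polynomials of degree at most $m$ with $r(0)=1$ and zeros in $[a_n,a_1]$. Hence $R$ is Lipschitz on the unit sphere.

Let $x'=\Phi_0x\ne0$ and $x''=\Phi_0x'=r(A)x'$. Since $x'$ is conjugate to $Ax,\ldots,A^mx$,

$$|x'|^2=x'^TA\,r(A)x=x''^TAx\le|x''|\,|x| .$$

That is, $R(\Phi_0x)\ge R(x)$.

Fix $c>0$. For unit vectors with $R\ge c$, the denominators in the quadratic cycle are bounded away from zero. The proof of Lemma 2.2 therefore gives $\Phi x=\Phi_0x+O(\|x\|^2)$ on the cone $R\ge c$. For small $x$ in this cone it follows that

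$$R(\Phi x)\ge R(x)-C\|x\|,\qquad |\Phi x|\ge c|x|/2 .$$

If $R(x_0)\ge2c$ and $x_0$ is small, then (2.1) and induction show that every $x_{mq}$ stays in the cone, so that $x_0\notin S$. Thus, for each $x\in\Omega$, we have $\epsilon x\notin S$ for all small $\epsilon$. ∎

In two variables every period can be treated. As is well known, the directions are then determined by orthogonality and conjugacy alone.

**Theorem 4.4** Let $n=2$. Consider the reset DFP, BFGS or Polak–Ribière method with any period $m$, or the Fletcher–Reeves method with $m=2$.

(i) If $m$ is even, convergence is Q-superlinear from every starting point. Here $f$ need only be uniformly convex and $C^2$, and $a_1=a_2$ is allowed.

(ii) If $m$ is odd, $f\in C^4$ and $a_1>a_2$, then the starting points of nonterminating, Q-superlinearly convergent sequences have density zero.

*Proof:* Suppose that the sequence does not terminate. Write $y_k=A_ks_k$, where $A_k$ is the mean of $F'$ along the step, so that $A_k\to A$. Let $J$ be rotation through a right angle.

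Within a cycle $s_{k+1}^Ty_k=0$, by the secant equation or by (4.3). Thus $A_ks_{k+1}$ and $Fx_{k+1}$ are both orthogonal to $s_k$, and

$$s_{k+1}\parallel A_k^{-1}Fx_{k+1}\parallel A_k^{-1}Js_k .$$

At a reset we have instead $s_{k+1}\parallel Js_k$. Consequently $s_{mq+m}\parallel L_qs_{mq}$, where $L_q\to L=J(A^{-1}J)^{m-1}$. Since $JA^{-1}J=-A/\det A$, the matrix $L$ is a nonzero multiple of $A$ for even $m$, and of $J$ for odd $m$.

With exact line searches, $\|x_{k+1}\|/\|x_k\|$ tends to zero along a subsequence exactly when the angle between the lines spanned by $s_k$ and $x_k$ does. Away from the resets this is automatic, because $A_{k-1}^{-1}Fx_k=x_k+o(\|x_k\|)$. At the resets $s_k\parallel Fx_k$. Hence convergence is Q-superlinear exactly when the directions of $s_{mq}$ approach the set of eigenvectors of $A$.

This proves (i) if $a_1=a_2$. Otherwise, fix small angular neighborhoods of the two axes. For large $q$, the matrix $L_q$ maps the neighborhood of the first axis into itself. It also moves every line outside both neighborhoods toward that axis by at least a fixed angle. The line of $s_{mq}$ therefore remains eventually in one of the neighborhoods, and (i) follows.

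In case (ii), $L_q=L+O(\|x_{mq}\|)$. By (2.1), the angle of $s_{mq}$ modulo $\pi/2$ changes in total by $O(\|x_0\|)$. For $x_0=\epsilon x$ with $x\in\Omega$ and $\epsilon$ small, it stays away from zero, and (ii) follows. ∎

## 5. Concluding Remarks.

Our results agree with the observation of Dennis and Moré, which concerns unit steps. In Theorem 3.2 the step length at a reset tends to $\mu/a_1$, so that the largest eigenvalue of $\lambda_kB^{-1}F'(x^*)$ tends to one. The line search supplies the eigenvalue required by (1.4), and the preceding cycles supply the eigenvector.

The rates in (3.3) have a familiar source. Multiplying the starting vector of the Lanczos process by $A$ performs one unshifted QR step on its tridiagonal matrix, and under that algorithm the off-diagonal entries decay like $(a_{i+1}/a_i)^q$; see [14]. In this asymptotic sense the reset method carries out the QR algorithm on $B^{-1}F'(x^*)$.

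Powell's example of superlinear convergence without consistency, reported in [6], confines the iterates to a hyperplane. Theorem 4.2 gives a form of the phenomenon on an open set of starting points. Its sequences satisfy (1.4) with the scalar matrices $B_k=\lambda_k^{-1}I$, although the eigenvalues of the Hessian are distinct and only a few vectors are stored.

These results are asymptotic and assume exact line searches. The radius within which they become visible may be very small when $n$ is large. In particular, Theorem 3.3 does not recommend a large $\mu$, since by (3.4) the error constant of a cycle grows like $\mu^{n-2}$. We have not proved an analogue of Theorem 3.3 for the conjugate gradient methods, and the periods $m>n\ge3$ remain to be studied.

## References

[1] Akaike, H. (1959), "On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method", Ann. Inst. Statist. Math. 11, pp. 1-16.

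[2] Baptist, P. and Stoer, J. (1977), "On the relation between quadratic termination and convergence properties of minimization algorithms, Part II", Numer. Math. 28, pp. 367-391.

[3] Cohen, A.I. (1972), "Rate of convergence of several conjugate gradient algorithms", SIAM J. Numer. Anal. 9, pp. 248-259.

[4] Colbrook, M.J., Stepaniants, G. and Townsend, A. (2026), "A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics", arXiv:2609.04659.

[5] Crowder, H. and Wolfe, P. (1972), "Linear convergence of the conjugate gradient method", IBM J. Res. Develop. 16, pp. 431-433.

[6] Dennis, J.E., Jr. and Moré, J.J. (1973), "A characterization of superlinear convergence and its application to quasi-Newton methods", Cornell Computer Science Technical Report 73-157; also Math. Comp. 28 (1974), pp. 549-560.

[7] Dixon, L.C.W. (1972), "Quasi-Newton algorithms generate identical points", Math. Prog. 2, pp. 383-387.

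[8] Forsythe, G.E. (1968), "On the asymptotic directions of the s-dimensional optimum gradient method", Numer. Math. 11, pp. 57-76.

[9] Hestenes, M.R. and Stiefel, E. (1952), "Methods of conjugate gradients for solving linear systems", J. Res. Nat. Bur. Standards 49, pp. 409-436.

[10] Liu, B., Li, C. and Wen, Z. (2026), "The minimum Q-order of BFGS with exact line search is one", arXiv:2609.00596.

[11] McCormick, G.P. (1969), "The rate of convergence of the reset Davidon variable metric method", MRC Technical Summary Report 1012, University of Wisconsin.

[12] Nazareth, L. (1979), "A relationship between the BFGS and conjugate gradient algorithms and its implications for new algorithms", SIAM J. Numer. Anal. 16, pp. 794-800.

[13] Paige, C.C. (1976), "Error analysis of the Lanczos algorithm for tridiagonalizing a symmetric matrix", J. Inst. Math. Appl. 18, pp. 341-349.

[14] Parlett, B.N. (1980), The Symmetric Eigenvalue Problem, Prentice-Hall, Englewood Cliffs.

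[15] Powell, M.J.D. (1971), "On the convergence of the variable metric algorithm", J. Inst. Math. Appl. 7, pp. 21-36.

[16] Powell, M.J.D. (1976), "Some convergence properties of the conjugate gradient method", Math. Prog. 11, pp. 42-49.

[17] Powell, M.J.D. (1984), "On the rate of convergence of variable metric algorithms for unconstrained optimization", Proc. International Congress of Mathematicians (Warsaw, 1983), vol. 2, pp. 1525-1539.

[18] Xu, J. and Hu, J. (2026), "A counterexample to a three-step convergence bound for BFGS with exact line search", arXiv:2611.02719.
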